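# One bounded periodic gain stabilizes the heat equation at every rate: Dirichlet actuation and point measurement at an insulated end

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-feedback controllers for the unstable heat equation are usually designed for a given reaction coefficient $a$ and a given decay rate $\delta$. We consider the 1D equation with constant $a$, Dirichlet actuation at one end and point measurement at the other end, which is insulated. We show that a single proportional feedback $u=k(t)y$ serves for all $a$ and all $\delta$. For every $K>1$ there is a periodic gain with $|k|\le K$ for which the closed loop has no Floquet multipliers, and the norm of its evolution operator on $L^2$ is $\exp(at-\Theta(t^3))$. The threshold is sharp, since no gain with $|k|\le1$ stabilizes the equation when $a>\pi^2$. No bounded gain works for all $a$ if either the control or the observation operator is replaced by a bounded one. For $a\ge0$ and $H^1$ initial data, a sampled-data implementation retains the $L^2$ decay rate $\delta$ when the sampling intervals are at most $\exp(-C(1+a+\delta)^{3/2})$. The gain is obtained from a fixed point theorem, and its period and the constants are not computed.

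## I. Introduction

Output feedback for parabolic PDEs is commonly built by modal decomposition: an observer estimates finitely many modes, and the rest are treated as a perturbation [1]–[3]. Katz and Fridman [4] carried this out for the 1D heat equation with Dirichlet actuation and point measurement, where both operators are unbounded. They gave LMIs for the observer dimension and the sampling intervals. Boundary measurements were treated in [5], and abstract systems with unbounded operators in [6]. Each of these controllers is designed for a given plant and a given decay rate, and its dimension must be taken large enough. Finite-time stabilization [7] gives all rates at once, but it uses the full state and unbounded gains.

At the opposite extreme is the controller $u=k(t)y$, which has no state. Brockett [8] asked which systems it can stabilize. Conditions were obtained with slowly varying gains in [9], with rapidly varying gains in [10], and with delayed measurements in [11], [12]. These works concern finite-dimensional plants, with a gain adapted to the plant.

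A periodic gain that gives every decay rate must leave the closed loop without Floquet multipliers. This is far from the behavior of scalar 1D parabolic equations with separated boundary conditions, for which a Floquet theory is available [13]. Periodic equations without multipliers do exist; see [14], the abstract example of Eden, Kalantarov and Zelik [15], and the reaction-diffusion-advection system of Kostianko and Zelik [16]. In [15], [16] the perturbation has infinite rank and is chosen so that it rotates every pair of neighboring modes by a right angle. In a feedback loop the perturbation has rank one, its form is fixed by the actuator and the sensor, and only one scalar function of time can be chosen.

In this paper we show that this one function is enough. For constant $a$ and a sensor at the insulated end, we prove that a periodic gain, with amplitude arbitrarily close to $1$, removes all Floquet multipliers (Theorem 1). We know of no earlier bounded periodic gain with this property. The amplitude cannot be lowered to $1$, and the result depends on both operators being unbounded (Proposition 1). We then treat independent variable sampling of the output and the input (Theorem 2). We also apply the result to the plant of [4] with a sensor at the midpoint.

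The proof makes every coefficient of the Fredholm determinant of the monodromy operator vanish, apart from the constant term. A gain $k>1$ joins the modes into rotating pairs $(2,3),(4,5),\dots$, and a gain $k<-1$ joins them into pairs $(1,2),(3,4),\dots$. The idea of alternating these two pairings is taken from [15]. The new difficulty is that infinitely many rotation angles must be set exactly with one function. We set their common limit by jumps of the gain. We set the remaining square-summable errors by its Fourier coefficients, much as in inverse Sturm–Liouville theory [17].

### A. Notations and mathematical preliminaries

The norms of $L^2(0,1)$, of $\ell^2$ and of operators are written $\|\cdot\|$. The trace norm is $\|\cdot\|_1$, and $\wedge^nX$ is the $n$th exterior power of $X$. Positive constants $C,c$ may change from line to line and never depend on the index $n$.

**Lemma 1** ([18, Ch. IV and Thm. V.5.1], [19, Ch. 3]). *Let $M$ be a trace class operator with singular values $\sigma_j$. The entire function*
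$$\det(I-\zeta M)=1+\sum_{n\ge1}(-\zeta)^n\operatorname{tr}\wedge^nM$$
*vanishes exactly at the reciprocals of the nonzero eigenvalues of $M$, and its coefficients are continuous in the trace norm. Away from its zeros,*
$$|\det(I-\zeta M)|\,\|(I-\zeta M)^{-1}\|\le\prod_j(1+|\zeta|\sigma_j).$$

We also use Cauchy's formula
$$\Big|\det\Big[\frac1{x_j-y_l}\Big]\Big|=\frac{\prod_{j<j'}|x_j-x_{j'}|\prod_{l<l'}|y_l-y_{l'}|}{\prod_{j,l}|x_j-y_l|}.$$
Finally, a closed ball of $\ell^2$ is compact for coordinatewise convergence. By the Schauder–Tychonoff theorem, every self-map of the ball that is continuous for this convergence has a fixed point.

## II. Continuous-time control of the heat equation

Consider, for $x\in(0,1)$ and $a\in\mathbb R$,
$$z_t=z_{xx}+az,\qquad z(0,t)=u(t),\qquad z_x(1,t)=0,\qquad y(t)=z(1,t),\tag{1}$$
under the feedback
$$u(t)=k(t)y(t),\tag{2}$$
where $k$ is real, measurable and bounded. Multiplication by $e^{-at}$ removes $a$ and leaves (2) unchanged. We therefore take $a=0$ until Theorem 1.

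Let $\lambda_n=(n-\frac12)^2\pi^2$ and $\phi_n=\sqrt2\sin(\sqrt{\lambda_n}x)$, and let $D_t$ be the uncontrolled semigroup. Solutions are given by
$$z(t)=D_tz_0+\int_0^t\beta(t-s)u(s)\,ds,\qquad y(t)=(D_tz_0)(1)+\int_0^tg(t-s)u(s)\,ds,\tag{3}$$
where $\beta(t)=\sum_n\phi_n'(0)e^{-\lambda_nt}\phi_n$ and $g(t)=\beta(t)(1)$. We have $\|\beta(t)\|\le Ct^{-3/4}$ and $|(D_tz_0)(1)|\le Ct^{-1/4}\|z_0\|$. The Laplace transform of $g$ is
$$G(s)=\frac1{\cosh\sqrt s}=\prod_n(1+s/\lambda_n)^{-1},$$
so $g$ is smooth, has bounded derivatives, and $g(0)=0$.

Thus (2), (3) is a Volterra equation for $y$ with a bounded kernel. It has a unique solution, and on bounded time intervals
$$\|z(t)\|+t^{1/4}|y(t)|\le C\|z_0\|.\tag{4}$$
Let $U(t,s)$ be the evolution operator. By Gronwall's inequality and dominated convergence, $U(t,0)$ is norm continuous with respect to $t>0$ and bounded a.e. convergence of $k$.

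Fix $K>1$, and choose $q_0\in(0,\frac12]$ with $\cosh2q_0\le K$.

### A. Modal decomposition of the closed loop

All our gains have the form $k=(-1)^p\cosh q$ with $p\in\{0,1\}$ and $0<q\le 2q_0$. For such a value, put
$$\kappa_j=j\pi+iq\quad(j\in p+2\mathbb Z),\qquad \mathcal Tw=\sum_jw_j\cos\big(\kappa_j(1-x)\big).$$
Then $\cos\kappa_j=k$ and $\sin\kappa_j=(-1)^pi\sinh q$. With $W(r)=\sum_jw_je^{ij\pi r}$ we have
$$2(\mathcal Tw)(1-r)=e^{-qr}W(r)+(-1)^pe^{qr}W(1-r).$$
The equations at $r$ and $1-r$ form a $2\times2$ system with determinant $-2\sinh q$. Hence $\mathcal T:\ell^2\to L^2(0,1)$ is an isomorphism that depends smoothly on $q$. Real functions correspond to sequences with $w_{-j}=\overline{w_j}$, which we call real.

For $\kappa\in\mathbb C$, the function $Z=\int_0^1z\sin(\kappa x)\,dx$ satisfies
$$\dot Z=-\kappa^2Z+\kappa(u-y\cos\kappa).\tag{5}$$
This follows by integration by parts for smooth data and extends by density. We also have
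$$\int_0^1\cos\big(\kappa(1-x)\big)\sin(\kappa'x)\,dx=\frac{\kappa'(\cos\kappa-\cos\kappa')}{\kappa'^2-\kappa^2}.$$
Therefore the coordinates $w=\mathcal T^{-1}z$ are $w_j=2Z(\kappa_j)/\sin\kappa_j$.

When the gain jumps from $k$ to $k'\ne k$, the coordinates change by the bounded operator $J=\mathcal T'^{-1}\mathcal T$, where
$$(Jw)_j=\frac{2(k-k')}{\sin\kappa_j'}\,\kappa_j'\,F(\kappa_j'^2),\qquad F(\zeta)=\sum_l\frac{w_l}{\zeta-\kappa_l^2}.\tag{6}$$
When $p$ is fixed and $q$ is an $H^1$ function of time, (5) and the chain rule give
$$\dot w_j=-\kappa_j^2w_j+\dot q\,(\mathcal Bw)_j,\qquad \mathcal B=\partial_{q'}J\big|_{q'=q}.\tag{7}$$
The operator $\mathcal B$ is bounded, locally uniformly in $q>0$. Differentiating (6) gives, for $n\ge1$,
$$\mathcal B_{nn}=\frac i{2\kappa_n}-\frac12\coth q,\qquad \mathcal B_{n,-n}=\frac{\kappa_n}{2\pi nq}.\tag{8}$$

Call a level $n\ge1$ *active* if $n\equiv p\pmod2$. The standard basis of $\wedge^n\ell^2$ is indexed by the $n$-element sets $I\subset p+2\mathbb Z$. Let $\nu_n$ be the minimum of $\pi^2\sum_{j\in I}j^2$.

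- If $n$ is inactive, the minimum is attained only at $\{|j|<n\}$.
- If $n$ is active, it is attained at the two sets $\{|j|<n\}\cup\{\pm n\}$.

For every other set the sum exceeds $\nu_n$ by at least $2\pi^2n$. Let $\Pi_n$ be the orthogonal projection onto the minimizing basis vectors.

For active $n$ we identify the real range of $\Pi_n$ with $\mathbb C$ through $v\mapsto\Omega\wedge(ve_n+\bar ve_{-n})$. Here $\Omega$ is a unit volume element of the real sequences supported in $|j|<n$. The *angle* of $v\neq0$ is $\arg v-\frac12\arg\kappa_n$, taken modulo $\pi$.

A *stretch* is a time interval of length $m/q$, with $m\in\mathbb N$, on which the gain is constant. Its evolution operator is $Y=\operatorname{diag}(e^{(q^2-j^2\pi^2)m/q})$, because all the rotations are multiples of $2\pi$. Hence
$$\wedge^nY=e^{(nq^2-\nu_n)m/q}\,(\Pi_n+R_n),\qquad \|R_n\|_1\le C^ne^{-2\pi^2nm}.\tag{9}$$
To see the bound, use $m/q\ge m$, the gap $2\pi^2n$, and the estimate $\sum_I\exp(\nu_n-\pi^2\sum_{j\in I}j^2)\le C^n$. The last estimate follows by ordering the elements of $I$ by modulus and summing over each one separately.

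### B. Three pieces of the gain

Between stretches we insert pieces of three kinds. For a piece with operator $X$ and duration $t_X$, write $[X]_n=\Pi_n(\wedge^nX)\Pi_n$. We regard it as a real matrix with at most two rows and two columns. Call the piece *regular* if, for all $n\ge1$,
$$\|\wedge^nX\|\le C^ne^{-\nu_nt_X},\qquad \text{all singular values of }[X]_n\text{ are}\ \ge C^{-n}e^{-\nu_nt_X}.\tag{10}$$

The first piece is a *reversal*, which changes $p$ instantaneously while $q=q_0$. Put
$$\theta_*=\frac\pi2-\sum_{r\ge1}(-1)^{r-1}\arctan\frac{2q_0}{r\pi}\ \in\Big(0,\frac\pi2\Big).$$

**Lemma 2.** *A reversal $J$ is regular. There are numbers $\theta_n=\theta_*+O(1/n)$ with the following properties. If $n$ becomes active, the range of $[J]_n$ has angle $\theta_n$. If $n$ ceases to be active, the kernel of $[J]_n$ has angle $-\theta_n$.*

*Proof.* The upper bound in (10) holds because $J$ is bounded.

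Let $I=\{-n+1,-n+3,\dots,n-1\}$. The norm of $[J]_n$ is $\sqrt2$ times the modulus of a minor whose row and column sets are $I$ and $I+1$, in some order. Put $\omega(r)=|r+2iq_0/\pi|$ and $\omega_0(r)=\max(|r|,1)$, so that $|\kappa_j^2-\kappa_l^2|=\pi^2|j-l|\,\omega(j+l)$. By (6) and Cauchy's formula, the squared modulus of this minor is $e^{O(n)}$ times
$$\prod_{l,l'\in I}\frac{\omega_0(l-l')^2}{\omega_0(l-l'+1)\,\omega_0(l-l'-1)}\cdot\frac{\omega(l+l')\,\omega(l+l'+2)}{\omega(l+l'+1)^2}.$$
Here we inserted the terms with $l=l'$, which absorb the factors $\kappa'_j$ of (6) up to $e^{O(n)}$. Each fraction equals $\exp O((1+r^2)^{-1})$, where $r$ is $l-l'$ or $l+l'$. Each value of $r$ occurs at most $n$ times. Hence the product is $e^{O(n)}$, which proves (10).

Let $P$ and $Q$ be the monic real polynomials with roots $(j\pi+iq_0)^2$, $|j|<n$, where $j\equiv n$ for $P$ and $j\not\equiv n$ for $Q$. Their degrees are $n-1$ and $n$. Since $\kappa_n^2-\kappa_j^2=(n-j)\pi\,((n+j)\pi+2iq_0)$,
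$$\arg\frac{Q(\kappa_n^2)}{P(\kappa_n^2)}=\varphi_n:=\sum_{r=1}^{2n-1}(-1)^{r-1}\arctan\frac{2q_0}{r\pi}.$$
Put $\theta_n=\frac\pi2-\varphi_n+\frac12\arg\kappa_n$.

Suppose that $n$ becomes active. The range of $[J]_n$ is spanned by $(Jw)_n$, where $w$ is real and supported in $|l|<n$, and $(Jw)_j=0$ for $|j|<n$. In (6) this means $F=P/Q$, up to a real factor. So $(Jw)_n$ is a real multiple of $i\kappa_nP(\kappa_n^2)/Q(\kappa_n^2)$, whose angle is $\theta_n$.

Suppose that $n$ ceases to be active. The kernel is spanned by $w_n$, where $w$ is real and supported in $|j|\le n$, and $(Jw)_l=0$ for $|l|<n$. Now
$$F(\zeta)=\frac{Q(\zeta)}{P(\zeta)(\zeta-\kappa_n^2)(\zeta-\kappa_{-n}^2)}.$$
Its residue $w_n$ at $\kappa_n^2$ is a real multiple of $iQ(\kappa_n^2)/P(\kappa_n^2)$, whose angle is $-\theta_n$. ∎

The other two pieces preserve $p$. For such a piece $X$ and $n\ge0$ with $n\equiv p$, let $\Delta_n$ be the principal minor of $X$ on $|j|<n$. If $\Delta_n\ne0$, let $S_n$ be the Schur complement on $|j|=n$. Thus $S_nw_n=(Xw)_n$ when $w$ is real and supported in $|j|\le n$, and $(Xw)_j=0$ for $|j|<n$. For $n=0$ it is a real scalar. We have
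$$\Delta_{n+2}=\Delta_n\det S_n,\qquad [X]_n=\Delta_nS_n\ \ (n\text{ active}),\qquad [X]_n=\Delta_{n+1}\ \ (n\text{ inactive}).$$
So the lower bound in (10) holds as soon as
$$\text{all singular values of }S_n\text{ are}\ \ge c\,e^{-\pi^2n^2t_X}\quad\text{for all }n\ge0,\ n\equiv p.\tag{11}$$

The second piece is a *jump* from $q$ to $q'\neq q$. Define
$$\alpha(q,q')=\sum_{l\ge1}\Big[\arctan\frac{2q}{2\pi l}-\arctan\frac{q-q'}{2\pi l}-\arctan\frac{q+q'}{2\pi l}\Big].$$
For $\rho>0$, let $b_\rho$ be the odd increasing homeomorphism of $\mathbb R$ that fixes the multiples of $\pi/2$ and satisfies $\tan b_\rho(\theta)=\rho\tan\theta$. Put
$$\Psi_{q,q'}(\theta)=\alpha(q',q)+b_{q/q'}\big(\theta+\alpha(q,q')\big).$$

**Lemma 3.** *A jump from $q$ to $q'$ is regular, and $S_n$ acts on angles as $\Psi_{q,q'}+O(1/n)$, uniformly in the angle. There is $q_1\in(0,q_0)$ such that*
$$\Psi_{q_0,q_1}\big(\Psi_{q_1,q_0}(\theta_*)\big)=-\theta_*.\tag{12}$$

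*Proof.* By Cauchy's formula all $\Delta_n$ are nonzero, so all $S_n$ are invertible. For $n\ge1$, let $P_q$ be the monic polynomial with roots $(j\pi+iq)^2$, $|j|<n$, $j\equiv n$. Put
$$E_n(q,q')=\frac{P_q(\kappa_n^2)}{P_{q'}(\kappa_n^2)}=\prod_{l=1}^{n-1}\frac{2\pi l\,(2\pi l+2iq)}{(2\pi l+i(q-q'))(2\pi l+i(q+q'))}.$$
The factors are $1+O(l^{-2})$. Hence $E_n=E+O(1/n)$, where $E\ne0$ and $\arg E(q,q')=\alpha(q,q')$.

The sequence $w$ in the definition of $S_n$ corresponds in (6) to
$$F(\zeta)=\frac{P_{q'}(\zeta)}{P_q(\zeta)}\Big[\frac{v}{\zeta-\kappa_n^2}+\frac{\bar v}{\zeta-\kappa_{-n}^2}\Big],\qquad v=E_n(q,q')\,w_n.$$
Evaluate this at $\zeta=\kappa_n'^2$. Up to an error $O(|w_n|/n)$, we find that $S_nw_n$ is a fixed nonzero real multiple of
$$E(q',q)\Big[\frac v{q'-q}+\frac{\bar v}{q'+q}\Big]=\frac{2E(q',q)}{q'^2-q^2}\,\big(q'\operatorname{Re}v+iq\operatorname{Im}v\big).$$
So $S_n$ converges at rate $O(1/n)$ to an invertible map that acts on angles as $\Psi_{q,q'}$. This gives (11). The upper bound in (10) holds because $J$ is bounded.

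The function $q\mapsto\Psi_{q,q_0}(\theta_*)$ is continuous on $(0,q_0]$ and equals $\theta_*>0$ at $q_0$. Since $\alpha(0,q_0)=0$ and $\theta_*<\pi/2$, its limit as $q\to0$ is
$$\alpha(q_0,0)=\sum_{l\ge1}\Big[\arctan\frac{q_0}{\pi l}-2\arctan\frac{q_0}{2\pi l}\Big]<0.$$
Hence it vanishes at some $q_1\in(0,q_0)$. The definition of $\Psi$ gives $\Psi_{q_0,q_1}(\theta)=-\Psi_{q_1,q_0}^{-1}(-\theta)$. Taking $\theta=0$ proves (12). ∎

The third piece is a *modulation*. Given a real $V\in L^2(0,1)$ and an initial value $q(0)\in[q_1,q_0]$, it is defined by
$$q(\tau)=q(0)\exp\int_0^\tau V,\qquad dt=\frac{d\tau}{q},\qquad 0\le\tau\le1.$$

**Lemma 4.** *There is $\varepsilon>0$ such that all modulations with $\|V\|\le3\varepsilon$ satisfy $q_1/2\le q\le2q_0$ and are regular with a common constant. Let $(\vartheta_n)$ be any sequence of angles, indexed by the active levels. The maps $S_n$ send it to $(\vartheta_n+\chi_n)$, where $\chi\in\ell^2$ and $\|\chi\|\le1$. If*
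$$V=4\sum_n\xi_nf_n,\qquad f_n(\tau)=\sin(4\pi n\tau-2\vartheta_n),\qquad\|\xi\|\le\varepsilon,\tag{13}$$
*then $\|V\|\le3\varepsilon$, $q(1)=q(0)$, and $\|\chi-\xi\|\le\|\xi\|/4$.*

*Proof.* The bounds on $q$ hold for small $\varepsilon$. Equation (7) induces an equation on $\wedge^n\ell^2$. Its diagonal part has real part at most $nq^2-\nu_n$, and the rest has norm at most $n|\dot q|\,\|\mathcal B\|$. This gives the upper bound in (10).

Fix $n\ge0$ with $n\equiv p$, and put $v=w\exp\int(\pi^2n^2-q^2)\,dt$. With primes denoting $d/d\tau$,
$$v_j'=\Big[\frac{\pi^2(n^2-j^2)}q-2\pi ij\Big]v_j+qV(\mathcal Bv)_j.$$
Consider a real solution with $v_j(0)=0$ for $|j|>n$ and $v_j(1)=0$ for $|j|<n$. Let $v^\perp$ consist of the components with $|j|\ne n$, and let $\mu=\sup_\tau\|v(\tau)\|$.

For $|j|\ne n$ we have $\pi^2|n^2-j^2|/q\ge n+1$. Integrating forward for $|j|>n$ and backward for $|j|<n$ gives
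$$\|v^\perp(\tau)\|\le C\mu\int_0^1e^{-(n+1)|\tau-\sigma|}|V(\sigma)|\,d\sigma,\qquad |v_n(\tau)-e^{-2\pi in\tau}v_n(0)|\le C\mu\|V\|.$$
For small $\varepsilon$ these imply $\mu\le C|v_n(0)|$. By Young's inequality, it follows that
$$|v_n(\tau)-e^{-2\pi in\tau}v_n(0)|\le\tfrac12|v_n(0)|,\qquad\Big(\int_0^1\|v^\perp\|^2d\tau\Big)^{1/2}\le\frac{C\|V\|}{n+1}\,|v_n(0)|.\tag{14}$$
In particular, $v_n(0)=0$ forces $v=0$, so $\Delta_n\ne0$. The first inequality in (14) gives (11).

Now let $n\ge1$, and let $\theta(\tau)$ be the angle of $v_n$, with $\theta(0)=\vartheta_n$. The imaginary part of $\mathcal B_{nn}$ is $\frac12\partial_q\arg\kappa_n$, so it cancels in the equation for $\theta$. By (8) and (14),
$$\theta'=-2\pi n-\frac V2\,\frac{|\kappa_n|}{\pi n}\sin2\theta+r_n,\qquad\int_0^1|r_n|\,d\tau\le\frac{C\|V\|^2}n.$$
Since $q\le1$, we have $0\le|\kappa_n|/(\pi n)-1\le1/(2\pi^2n^2)$. Therefore $\chi_n(\tau)=\theta(\tau)-\vartheta_n+2\pi n\tau$ satisfies
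$$\Big|\chi_n(\tau)-\frac12\int_0^\tau Vf_n\Big|\le\int_0^\tau|V||\chi_n|+\frac{\|V\|}{4\pi^2n^2}+\frac{C\|V\|^2}n.\tag{15}$$

The functions $\sqrt2f_n$ are orthonormal. Take the $\ell^2$ norm of (15) over any finite set of levels. The inequalities of Bessel, Minkowski and Gronwall give $\|\chi(\tau)\|\le C\|V\|$. Substituting this into (15) yields
$$\Big\|\Big(\chi_n(1)-\frac12\int_0^1Vf_n\Big)_n\Big\|\le\frac{\|V\|}{30}+C\|V\|^2.$$
For the function (13) we have $\frac12\int_0^1Vf_n=\xi_n$, $\int_0^1V=0$ and $\|V\|\le3\|\xi\|$. The assertions follow for small $\varepsilon$. ∎

### C. Construction of the gain

One period consists of two parts, one with $p=0$ and one with $p=1$. Each part is built as follows, and we track the angles of its active levels.

1. A reversal, which produces the angles $\theta_n$.
2. Finitely many modulations with small constant $V$, which take $q$ from $q_0$ to $q_1$.
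3. A jump to $q_0$, and a jump back to $q_1$.
4. Finitely many modulations with small constant $V$, which take $q$ back to $q_0$.

By Lemmas 2–4 and (12), the resulting angles $\vartheta_n$ differ from $-\theta_*$ by a sequence in $\ell^2$. Hence the errors $d_n=-\theta_n-\vartheta_n$, with suitable representatives modulo $\pi$, form a sequence $d\in\ell^2$.

5. Modulations (13) with $\xi=d\min(1,\varepsilon/\|d\|)$, where $\vartheta_n$ and $d$ are updated after each one. Each lowers $\|d\|$ by at least $\frac34\|\xi\|$. We stop after finitely many, when $\|d\|\le\varepsilon/4$.
6. One more modulation (13), with a free parameter $\xi$.

After every piece we insert a stretch, using the same integer $m$ throughout. The pieces in steps 1–5 do not depend on $m$ or on the free parameters.

Merge the even and odd levels. This gives one error sequence $d=(d_n)_{n\ge1}$ with $\|d\|\le\varepsilon/2$, and one parameter $\xi=(\xi_n)_{n\ge1}$ in the ball $\|\xi\|\le\varepsilon$. The angle increments $\chi(\xi)$ of step 6 satisfy $\|\chi(\xi)-\xi\|\le\varepsilon/4$.

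Let $M_\xi$ be the evolution operator over one period. Let $W_n$ be the product of all the scalar factors $e^{-\nu_nt_X}$ from (10) and $e^{(nq^2-\nu_n)m/q}$ from (9). Expand $\operatorname{tr}\wedge^nM_\xi$ by means of (9). The number of pieces is fixed, so the terms that contain some $R_n$ contribute at most $W_nC^ne^{-2\pi^2nm}$, with $C$ independent of $m$ and $\xi$.

The remaining term is the product of the stretch factors and the trace of the cyclic product of the matrices $[X]_n$. While level $n$ is inactive, these matrices are nonzero scalars. While it is active, they carry a vector from the angle $\theta_n$ to the angle $-\theta_n-d_n+\chi_n(\xi)$. The next reversal then applies a functional whose kernel has angle $-\theta_n$. Using (10), we obtain
$$\operatorname{tr}\wedge^nM_\xi=A_n(\xi)\big[\sin(\chi_n(\xi)-d_n)-\eta_n(\xi)\big],\tag{16}$$
where $A_n$ and $\eta_n$ are real, and
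$$|A_n|\ge C^{-n}W_n,\qquad|\eta_n|\le(Ce^{-2\pi^2m})^n.\tag{17}$$
This leads to the main result.

**Theorem 1.** *Let $K>1$. There exist $T,C,c>0$ and a $T$-periodic gain with $1<|k|\le K$, which has six jumps per period and is of class $H^1$ between them, with the following property. For every $a\in\mathbb R$, the evolution operator of (1), (2) on $L^2(0,1)$ satisfies*
$$\|U(t,s)\|\le Ce^{a(t-s)-c(t-s)^3},\qquad t\ge s\ge0,\tag{18}$$
$$\|U(t,0)\|\ge C^{-1}e^{at-Ct^3},\qquad t\ge0.\tag{19}$$
*In particular, the closed loop has no Floquet multipliers: $U(T,0)$ has no nonzero eigenvalue.*

*Proof.* It suffices to take $a=0$. Fix $m$ so large that $\|\eta(\xi)\|\le\min(\varepsilon,1)/8$ throughout the ball. Then
$$\Phi(\xi)=\xi-\chi(\xi)+d+\big(\arcsin\eta_n(\xi)\big)_{n\ge1}$$
maps the ball into itself.

Suppose that a sequence of parameters in the ball converges coordinatewise. The corresponding functions $V$ converge weakly in $L^2$. Hence the functions $q$ converge uniformly, and the durations of the modulations converge. By the continuity stated after (4), the evolution operators of the modulations converge in norm. The stretches are fixed trace class operators, so the operators $M_\xi$ converge in trace norm. Since $|\chi_n|\le1<\pi/2$, the increment $\chi_n$ is determined continuously by $S_n$. Thus $\chi_n$, $A_n$ and $\eta_n$ are continuous, and $\Phi$ has a fixed point.

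At this point $\sin(\chi_n-d_n)=\eta_n$ for every $n$. By (16), the corresponding operator $M$ satisfies
$$\det(I-\zeta M)\equiv1.$$

Because $M$ contains a stretch as a factor, its singular values satisfy $\sigma_j\le Ce^{-cj^2}$. Lemma 1 gives
$$\|(I-\zeta M)^{-1}\|\le e^{C\rho^{3/2}}\qquad\text{for }|\zeta|=e^\rho,\ \rho\ge1.$$
By Cauchy's estimate for Taylor coefficients, $\|M^j\|\le\exp(C\rho^{3/2}-j\rho)$. Taking $\rho$ to be a small multiple of $j^2$ gives $\|M^j\|\le Ce^{-cj^3}$. Together with (4), this proves (18).

For (19), fix $n\ge1$. Let $\widetilde M$ be the evolution operator over one period that ends just before the reversal at which $n$ ceases to be active. Let $\mathcal R$ multiply $w_{\pm n}$ by $\pm i$ and annihilate the other coordinates. The operator $e^{h\mathcal R}$ adds $h$ to the angle of level $n$. The expansion that led to (16) therefore gives
$$\Big|\partial_h\operatorname{tr}\wedge^n(e^{h\mathcal R}\widetilde M)\big|_{h=0}\Big|\ge|A_n|\Big(|\cos(\chi_n-d_n)|-(Ce^{-2\pi^2m})^n\Big)\ge\frac{|A_n|}2,$$
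provided that $m$ was fixed large enough. By (17) and $\nu_n\le Cn^3$, the right-hand side is at least $e^{-Cn^3}$.

On the other hand, $\det(I-\zeta\widetilde M)\equiv1$ implies
$$\partial_h\det(I-\zeta e^{h\mathcal R}\widetilde M)\big|_{h=0}=-\sum_{j\ge1}\zeta^j\operatorname{tr}(\mathcal R\widetilde M^j).$$
Compare the coefficients of $\zeta^n$ and use $\|\mathcal R\|_1=2$. This gives $2\|\widetilde M^n\|\ge e^{-Cn^3}$. Since $\|\widetilde M^n\|\le C\|M^{n-1}\|$, (19) follows from (4). ∎

Maximizing $(a+\delta)t-ct^3$ over $t\ge0$ gives the following.

**Corollary 1.** *With the gain of Theorem 1, for all $a\in\mathbb R$ and $\delta>0$,*
$$\|z(t)\|\le\exp\big(C(1+|a+\delta|^{3/2})\big)\,e^{-\delta t}\|z_0\|,$$
*where $C$ does not depend on $a$ or $\delta$.*

The next result shows that neither $K>1$ nor the unboundedness of the two operators can be dropped.

**Proposition 1.** *(i) If $a>\pi^2$ and $|k|\le1$, then (1), (2) has an unbounded solution.*

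*(ii) In (1), replace the measurement by $y=\langle f,z\rangle$, or replace the actuation by $z(0,t)=0$ and a source term $f(x)u(t)$, where $f\in L^2(0,1)$. Then for every $K$ there is $a$ such that every measurable gain with $|k|\le K$ leaves an unbounded solution.*

*Proof.* Remove $a$ as before. In all cases the transfer function is $G(s)=\sum_nb_nc_n/(s+\lambda_n)$, where $b_n$ and $c_n$ are the modal input and output coefficients. Estimate (4) remains valid, since $g(t)=O(t^{-3/4})$. If $c_1=0$, the solution starting at $\phi_1$ is not affected by the feedback, so assume $c_1\ne0$.

Suppose that $K|G|\le1$ on a line $\operatorname{Re}s=-\gamma$, with $\lambda_1<\gamma<a$. Suppose also that the solution starting at $\phi_1$ is $O(e^{-at})$. By (4), so are $u$ and $y$. Their Laplace transforms then satisfy
$$G\hat u=\hat y-\frac{c_1}{s+\lambda_1}$$
on that line. There the last term is the transform of a function supported in $t<0$, so it is orthogonal to $\hat y$. In the $L^2$ norm of the line we get $\|G\hat u\|>\|\hat y\|\ge\|\hat u\|/K$, a contradiction.

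For (i), the product formula gives $|G|\le|G(-\pi^2)|=1$ on $\operatorname{Re}s=-\pi^2$. For (ii), the sequence $b_nc_n/n$ belongs to $\ell^2$. On the line $\operatorname{Re}s=-\pi^2N^2$, $N\in\mathbb N$,
$$|G(s)|\le\sum_n\frac{|b_nc_n|/n}{\pi^2\,|n-\frac12-N|}.$$
This is a convolution of two $\ell^2$ sequences, so it tends to zero as $N\to\infty$. ∎

**Remark 1.** With Dirichlet actuation and point measurement, $|b_nc_n|$ has the same order as $\lambda_{n+1}-\lambda_n$. This is why a bounded gain can close all the spectral gaps. The unboundedness that complicates the Lyapunov analysis of [4] is thus what makes Theorem 1 possible.

## III. Sampled-data control of the heat equation

As in [4], let the output be sampled at instants $0=s_0<s_1<\dots$ and the input be updated at instants $0=t_0<t_1<\dots$. Both sequences tend to infinity, and their gaps are at most $\tau_y$ and $\tau_u$. With the gain of Theorem 1, taken right-continuous, we apply
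$$u(t)=k(t_j)\,y(s_{l(j)}),\qquad t\in[t_j,t_{j+1}),\tag{20}$$
where $s_{l(j)}$ is the last sampling instant not exceeding $t_j$.

Let $a\ge0$, $\delta>0$ and $z_0\in H^1(0,1)$. Put $\lambda=a+\delta$ and $\tau=\tau_y+\tau_u$, and assume $\tau\le1/(1+\lambda)$. After all signals are multiplied by $e^{-at}$, we have $a=0$ in (1) and $u=ky+e$, where
$$e(t)=k(t_j)e^{-a(t-s)}y(s)-k(t)y(t),\qquad s=s_{l(j)}\in[t-\tau,t].$$
For $N\in\mathbb N$, write $|f|_\lambda=\int_0^Ne^{\lambda t}|f(t)|\,dt$. Let $\Gamma$ denote constants of the form $\exp(C(1+\lambda)^{3/2})$, with $C$ independent of $N$, $a$, $\delta$ and the sampling instants.

The gain has bounded variation on a period. On each unit interval, $\sup|y|$ is at most the integral of $|y|+|\dot y|$. Estimating separately the increments of $k$, of the exponential and of $y$, we obtain
$$|e|_\lambda\le\tau\Gamma\,(|y|_\lambda+|\dot y|_\lambda).\tag{21}$$

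The output $h(t,s)$ of the continuous-time loop after an impulse of $e$ at time $s$ solves
$$h(t,s)=g(t-s)+\int_s^tg(t-r)k(r)h(r,s)\,dr.$$
Thus $h(s,s)=0$. For $t-s\le2$, both $h$ and $\partial_th$ are bounded, and the corresponding state has norm at most $C(t-s)^{-3/4}$. Undisturbed solutions satisfy $|y(t)|+|\dot y(t)|\le C\|z(t-1)\|$, by (3) and (4). Hence (18) gives
$$|h(t,s)|+|\partial_th(t,s)|\le Ce^{-c(t-s)^3}.$$

The undisturbed response to $z_0$ satisfies $|y|+|\dot y|\le Ct^{-3/4}e^{-ct^3}\|z_0\|_{H^1}$. For $t\le2$ this follows from (3) by writing $z_0=z_0(0)+\tilde z_0$. Indeed, $(D_t1)(1)=1-\int_0^tg$ and $\sum_n\lambda_n\langle\tilde z_0,\phi_n\rangle^2=\|z_0'\|^2$. For $t>2$ it follows from (18). By superposition,
$$|y|_\lambda+|\dot y|_\lambda\le\Gamma\,(\|z_0\|_{H^1}+|e|_\lambda).\tag{22}$$

**Theorem 2.** *For the gain of Theorem 1 there is $C>0$ with the following property. Let $a\ge0$, $\delta>0$ and*
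$$\tau_y+\tau_u\le\exp\big(-C(1+a+\delta)^{3/2}\big).$$
*Then every solution of (1), (20) with $z_0\in H^1(0,1)$ satisfies*
$$\|z(t)\|\le\exp\big(C(1+a+\delta)^{3/2}\big)\,e^{-\delta t}\|z_0\|_{H^1},\qquad t\ge0.$$

*Proof.* For large $C$, the product of the factors $\tau\Gamma$ and $\Gamma$ in (21) and (22) is at most $\frac12$. Hence $|y|_\lambda+|\dot y|_\lambda\le\Gamma\|z_0\|_{H^1}$ for every $N$. It follows that $|y(t)|+|e(t)|\le\Gamma e^{-\lambda t}\|z_0\|_{H^1}$.

By (18), the state response to an impulse at time $s$ has norm at most $C(t-s)^{-3/4}e^{-c(t-s)^3}$. Therefore $\|z(t)\|\le\Gamma e^{-\lambda t}\|z_0\|_{H^1}$. Restoring the factor $e^{at}$ completes the proof. ∎

## IV. Example

Consider the plant of [4] with the sensor at the midpoint:
$$z_t=z_{xx}+az,\qquad z(0,t)=u(t),\qquad z(1,t)=0,\qquad y(t)=z(\tfrac12,t).$$
The mode $\sin2\pi x$ is invisible to this sensor, so no output feedback can give a decay rate above $4\pi^2-a$. Apply $u(t)=2k(4t)y(t)$ with the gain of Theorem 1, and put
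$$z^\pm(x,t)=z(x/2,t/4)\pm z(1-x/2,t/4).$$
Then $z^+$ solves (1), (2) with reaction coefficient $a/4$. Hence $z^+$ and $u$ decay faster than any exponential. The function $z^-$ solves the same heat equation with $z^-(0,t)=u(t/4)$ and $z^-(1,t)=0$. Consequently,
$$\|z(t)\|\le C_a\,e^{(a-4\pi^2)t}\|z_0\|.$$
One periodic gain, with amplitude arbitrarily close to $2$, thus attains the best possible rate for every $a$. For the value $a=10$ used in [4], this rate is about $29.5$.

## V. Conclusions

For the heat equation with a constant reaction coefficient, Dirichlet actuation and a sensor at the insulated end, one bounded periodic gain gives every decay rate for every value of that coefficient. Such gains exist under the bound $|k|\le K$ exactly when $K>1$.

Theorem 1 is an existence result. We have not estimated the period, and the transients grow rapidly with $a$. The estimates are in $L^2$, since the input has jumps. The exponent $3$ is exact for the gain constructed here; we do not claim that it is optimal among all bounded gains. Continuous gains, spatially varying coefficients and general interior sensors remain open.
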